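\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,enumerate,amsmath,amssymb,amsthm}
\newtheorem{defi}{Definition}[section]
\newtheorem{thm}[defi]{Theorem}
\newtheorem{cor}[defi]{Corollary}
\newtheorem{lem}[defi]{Lemma}
\newtheorem{quest}{Question}

\title{Zero forcing, shared inputs\\ and strong structural controllability of trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}\textbf{Abstract}\end{center}

Let $M$ be the largest geometric multiplicity of an eigenvalue of a matrix with a given directed graph, loops allowed. Then $M$ inputs control the network if they are wired after its weights are known. We ask how many are needed if one real input matrix must serve for all nonzero weights. For every graph, we show that this number $\mu$ is attained with inputs acting on at most two vertices each, with arbitrary nonzero gains, and we give a combinatorial formula for it. On a tree with a loop at every vertex, $\mu=M$. For trees with arbitrary loops and edge directions we prove that $M\le\mu\le M+\sqrt{12M}$, whereas inputs acting on one vertex each may have to number $2M$. The square root is necessary: infinitely many loopless directed trees have $\mu\ge M+\sqrt{M/3}$. Both bounds extend to graphs of given treewidth, with $M$ replaced by the larger of two zero forcing numbers. Finally, deciding whether $\mu=M$ is NP-complete on loopless undirected trees.

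\section{Introduction}

When the matrix $A$ is known and $B$ can be chosen freely, the number of inputs needed to control $\dot x=Ax+Bu$ is the largest geometric multiplicity of an eigenvalue of $A$ (see for instance \cite{yuan}). Often only the graph of $A$ is known. A \textbf{loop directed graph} $G=(V,E)$, that is, a directed graph in which loops are permitted, defines the family
$$\mathcal Q(G)=\{A\in\mathbb R^{V\times V}: a_{kj}\ne0\Leftrightarrow (j,k)\in E\}.$$
The \textbf{maximum multiplicity} $M(G)$ is the largest geometric multiplicity of an eigenvalue of a matrix in $\mathcal Q(G)$. Thus $M(G)$ inputs always suffice if $B$ may depend on the weights. This paper is about the number of inputs needed when it may not.

Multiplicities are usually bounded by zero forcing \cite{aim,barioli}. Color each vertex black or white. Under the \textbf{color change rule} of a loop directed graph, a vertex $j$ with a single white out-neighbor $k$ turns $k$ black. We say that $j$ \textbf{forces} $k$ and write $j\to k$; here $j$ may be white, and may equal $k$. In a simple graph, $j$ has to be black. A \textbf{zero forcing set} is an initial black set from which every vertex can be colored, and $Z(G)$ is the least size of such a set.

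We call $G$ a \textbf{tree} if it becomes a tree when loops and directions are forgotten, two opposite edges being merged. The treewidth and the components of $G$ also refer to this underlying graph. We call $G$ \textbf{undirected} if every edge comes with its reverse; the two weights need not be equal. It is \textbf{self-damped} if every vertex has a loop, and \textbf{undamped} if none has.

Controllability for all $A\in\mathcal Q(G)$ is strong structural controllability, introduced by Mayeda and Yamada \cite{mayeda}. For networks it has mostly been studied with \textbf{dedicated} inputs, which act on one vertex each \cite{chapman,monsh,td,yash}. Building on \cite{chapman}, Trefois and Delvenne \cite{td} characterized the admissible sets of dedicated inputs by two zero forcing conditions. For a self-damped system these reduce to one, and for a self-damped tree they obtained an optimal set in polynomial time. By the minimum rank theory of trees \cite{barioli,hogben}, that set has exactly $M(G)$ elements. So on a self-damped tree, ignorance of the weights costs nothing.

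The appendix of \cite{td} shows, on three vertices, that undamped systems behave differently: the two conditions may need different lists of forces. We ask what ignorance of the weights costs on a tree once loops are missing. Dedicated inputs can then be wasteful by a factor close to two. We therefore allow any real matrix $B$, and denote by $\mu(G)$ the least number of columns of a $B$ that works for all $A\in\mathcal Q(G)$.

We prove three results. Firstly, for every graph, $\mu(G)$ is attained by inputs acting on at most two vertices each, whose nonzero gains are irrelevant (Theorem \ref{two}). Secondly, every tree $T$ satisfies
$$M(T)\le\mu(T)\le M(T)+\sqrt{12M(T)},$$
and the order of the last term is attained by undamped directed trees (Corollary \ref{trees}). This is a case of a result on treewidth that is sharp up to a constant factor (Theorems \ref{upper} and \ref{lower}). Thirdly, deciding whether $\mu(T)=M(T)$ is NP-complete for undamped undirected trees (Theorem \ref{hard}), although on all trees $\mu$ has a polynomial-time approximation scheme.

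Section 2 formulates the problem. Section 3 treats arbitrary graphs, Section 4 contains the bounds for trees, and Section 5 the hardness result. Section 6 compares these results with earlier ones, in particular those of \cite{joseph,weber}, and Section 7 concludes.

\section{Universal input matrices: problem formulation}

Throughout, $G=(V,E)$ is a loop directed graph on $n$ vertices and $V_{loop}$ is the set of vertices with a loop. The graph $G_\times$ is $G$ with a loop at every vertex.

\begin{defi}
A real $n\times m$ matrix $B$ is \textbf{universal} for $G$ if $(A,B)$ is controllable for every $A\in\mathcal Q(G)$. The least such $m$ is $\mu(G)$. The least such $m$ when every column has exactly one nonzero entry is $\sigma(G)$.
\end{defi}

The entries of a universal matrix may be tuned to one another. Universality is thus weaker than strong structural controllability of a pair of zero-nonzero patterns, where the nonzero entries of $B$ are arbitrary as well.

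We use two color change rules. \textbf{Rule 0} is the rule of $G$. \textbf{Rule 1} is the rule of $G_\times$, except that the forces $j\to j$ with $j\in V_{loop}$ are forbidden. A set from which rule $i$ colors $V$ is an \textbf{$i$-forcing set}. We write $Z_i(G)$ for its least size, and
$$\zeta(G)=\max\{Z_0(G),Z_1(G)\}.$$

\begin{thm}[{\cite[Theorem 5.5]{td}}]\label{td}
Dedicated inputs on the vertices of $S$ form a universal matrix if and only if $S$ is both a $0$-forcing set and a $1$-forcing set.
\end{thm}

\begin{quest}
Can tuned gains, or inputs acting on many vertices, reduce the number of inputs?
\end{quest}
\begin{quest}
How large can $\mu(T)-M(T)$ be for a tree $T$? Can $\mu(T)$ be computed efficiently?
\end{quest}

\section{Universal input matrices and zero forcing}

In this section we characterize universal matrices and answer Question 1. Let $N(j)$ be the set of out-neighbors of $j$ other than $j$, and let $d_F(j)=|N(j)\cap F|$. The following sets are the obstructions in the classical criterion for patterns \cite{mayeda,reissig}. We borrow their name from the zero forcing literature \cite{brimkov}.

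\begin{defi}
Let $F\subseteq V$ be nonempty, with $d_F(j)\ne1$ for all $j\notin F$.
\begin{enumerate}[-]
\item $F$ is a \textbf{$0$-fort} if $d_F(j)\neq1$ for all $j\in F\setminus V_{loop}$ and $d_F(j)\ne0$ for all $j\in F\cap V_{loop}$.
\item $F$ is a \textbf{$1$-fort} if $d_F(j)\ne0$ for all $j\in F\setminus V_{loop}$.
\end{enumerate}
A \textbf{fort} is a set of either kind.
\end{defi}

The $i$-forts are exactly the nonempty white sets on which rule $i$ stalls. Rule $i$ never colors the first vertex of a white $i$-fort $F$, since that force would also be legal with white set $F$. Hence the set $W_i(S)$ left white by rule $i$ from $S$ is the union of the $i$-forts disjoint from $S$, and it is empty or an $i$-fort. In particular, $S$ is $i$-forcing if and only if it meets every $i$-fort.

Given $B$, let $r(F)$ be the rank of the rows of $B$ indexed by $F$. A vertex $v\in F$ is a \textbf{pivot} of $F$ if $r(F\setminus\{v\})=r(F)-1$. Equivalently, the support of some vector in the column space of $B$ meets $F$ exactly in $v$.

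\begin{lem}\label{pivot}
The support of a left eigenvector of $A\in\mathcal Q(G)$ is a $0$-fort if the eigenvalue is zero, and a $1$-fort otherwise. A matrix $B$ is universal if and only if every fort has a pivot.
\end{lem}
\begin{proof}
The equation $y^TA=\lambda y^T$ reads
\begin{equation}\label{eig}
\sum_{k\in N(j)}a_{kj}y_k=(\lambda-a_{jj})y_j\qquad(j\in V).
\end{equation}
None of these equations can have exactly one nonzero term, which gives the first claim. By the Hautus test, $(A,B)$ is uncontrollable if and only if some complex left eigenvector $y$ satisfies $y^TB=0$. The support of such a $y$ is a fort without a pivot.

Conversely, let $F$ be an $i$-fort without a pivot. Each row of $B$ indexed by $F$ occurs in a linear dependency among these rows. A generic combination of the dependencies is a real vector $y$ with support $F$ and $y^TB=0$. We put $\lambda=i$ and solve (\ref{eig}) for $A$, one column at a time. With nonzero weights, the left side can be given any value if $d_F(j)\ge2$ and any nonzero value if $d_F(j)=1$. It is zero if $d_F(j)=0$.

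If $\lambda=1$ and $j\in F\cap V_{loop}$, take $a_{jj}=1$ when $d_F(j)=0$ and $a_{jj}=2$ otherwise. In every other case, choose any admissible $a_{jj}$. By the definition of an $i$-fort, either the right side is zero and $d_F(j)\ne1$, or it is nonzero and $d_F(j)\ne0$. So (\ref{eig}) has a solution $A\in\mathcal Q(G)$, and $(A,B)$ is uncontrollable.
\end{proof}

An \textbf{$i$-sequence} for $B$ is a list $s_1,\dots,s_p$ of the vertices of an $i$-forcing set such that each $s_j$ is a pivot of $W_i(\{s_1,\dots,s_{j-1}\})$. If $B$ is universal, choosing pivots greedily produces such a sequence for each $i$. Conversely, the first term of an $i$-sequence that lies in a given $i$-fort is a pivot of that fort. Universality of a given rational matrix can therefore be tested in polynomial time.

Our lower bounds on $\mu$ come from the next lemma. For $Y\subseteq V$, let $\tau(Y)$ be the least size of a set meeting all $0$-forts contained in $Y$.

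\begin{lem}\label{count}
Let $B$ be universal with $m$ columns, and let $s_1,\dots,s_p$ be an $i$-sequence for $B$. Then for $1\le j\le p$,
$$m\ \ge\ j+\tau\bigl(W_i(\{s_1,\dots,s_{j-1}\})\setminus\{s_j\}\bigr).$$
In particular, $m\ge p$.
\end{lem}
\begin{proof}
Put $Y_j=W_i(\{s_1,\dots,s_{j-1}\})\setminus\{s_j\}$. As $s_j$ is a pivot and $W_i(\{s_1,\dots,s_j\})\subseteq Y_j$, induction gives $r(Y_j)\le m-j$.

It remains to prove $r(Y)\ge\tau(Y)$ for all $Y$, which we do by induction on $|Y|$. This is clear if $Y$ contains no $0$-fort. Otherwise the union $F=W_0(V\setminus Y)$ of those it contains is a $0$-fort, and so has a pivot $v$. Then
$$r(Y)\ge1+r(F\setminus\{v\})\ge1+\tau(F\setminus\{v\})\ge\tau(Y).\qedhere$$
\end{proof}

For upper bounds we use the \textbf{input rule}: if the support of a column of $B$ has exactly one white vertex, that vertex turns black. Call a zero-nonzero pattern \textbf{forcing} if, for each $i\in\{0,1\}$, rule $i$ and the input rule together color $V$ from the empty set. Every realization of a forcing pattern is universal. Indeed, the first vertex of an $i$-fort to be colored is colored by the input rule, so it is a pivot. This is the known test for patterns \cite{jia,reissig}. We now show that very sparse forcing patterns need no more columns than arbitrary real matrices.

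\begin{thm}\label{two}
For every loop directed graph $G$ on $n$ vertices and every integer $m\geq1$, the following are equivalent.
\begin{enumerate}[(a)]
\item There is a universal matrix with at most $m$ columns.
\item There is a forcing pattern with at most $m$ columns, each having one or two nonzero entries.
\item There is a family of at least $n-m$ disjoint nonempty subsets of $V$ such that no union of its members is a fort.
\end{enumerate}
Thus $n-\mu(G)$ is the largest size of a family as in (c).
\end{thm}
\begin{proof}
(a)$\Rightarrow$(b). Let $U$ be the column space of a universal matrix. For each $i$, take an $i$-sequence $s_1,s_2,\dots$ and color $V$ one vertex at a time: apply rule $i$ until it stalls, color $s_1$, apply rule $i$ until it stalls, color $s_2$, and so on. This defines a linear order $<_i$ on $V$. The \emph{$i$-leader} of a nonzero vector is the $<_i$-last vertex of its support. By the definition of a pivot, each $s_j$ is the $i$-leader of a vector of $U$.

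We claim that $U$ has a basis with distinct $0$-leaders and distinct $1$-leaders. This is the classical fact, underlying the Bruhat decomposition, that two flags have a common adapted basis. To see it, note that Gaussian elimination gives a basis with distinct $0$-leaders. Among such bases, take one minimizing the sum of the $<_1$-positions of the $1$-leaders. Suppose that two of its vectors $\xi,\xi'$ have the same $1$-leader $v$, and let $\xi$ be the one with the $<_0$-later $0$-leader. Subtract from $\xi$ the multiple of $\xi'$ that cancels the entry at $v$. The $0$-leader of $\xi$ is unchanged and its $1$-leader moves earlier, a contradiction.

Since the $i$-leaders of this basis are distinct, the $i$-leader of any nonzero vector of $U$ is one of them. For each basis vector, form a column whose support consists of its two leaders, which may coincide. The resulting pattern has $\dim U\le m$ columns, and it allows $V$ to be colored in the order $<_i$. Indeed, each $s_j$ is the $<_i$-last vertex of a column, so the input rule colors it, and every other vertex is forced as before.

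(b)$\Rightarrow$(c). Regard the columns as the edges of a graph on $V\cup\{\infty\}$, a column with support $\{v\}$ joining $v$ to $\infty$. At least $n-m$ components avoid $\infty$. Let $B$ be a realization in which each column with two nonzero entries has entries $1$ and $-1$. If $F$ is a union of components avoiding $\infty$, the rows of $B$ indexed by $F$ sum to zero. So $F$ has no pivot, and since $B$ is universal, $F$ is not a fort.

(c)$\Rightarrow$(a). Let the columns of $B$ be a basis of the orthogonal complement of the indicator vectors of the family. There are at most $m$ of them. If $y^TB=0$, the support of $y$ is a union of members of the family. By Lemma \ref{pivot}, $y$ is not a left eigenvector of any $A\in\mathcal Q(G)$.
\end{proof}

\begin{cor}\label{chain}
Every loop directed graph satisfies
$$M(G)\le\zeta(G)\le\mu(G)\le\sigma(G)\le Z_0(G)+Z_1(G).$$
If $G$ is self-damped, then $\zeta(G)=\mu(G)=\sigma(G)=Z(G_s)$, where $G_s$ is the simple directed graph obtained by deleting the loops.
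\end{cor}
\begin{proof}
A left eigenspace of dimension greater than $\zeta(G)$ would contain, for either $i$, a nonzero vector vanishing on a minimum $i$-forcing set. This contradicts Lemma \ref{pivot}. The second inequality follows from Lemma \ref{count}, the third is trivial, and the last follows from Theorem \ref{td}. If $G$ is self-damped, every $0$-fort is a $1$-fort and rule 1 is the rule of $G_s$. Hence $\sigma(G)=Z_1(G)=Z(G_s)$.
\end{proof}

Without a restriction on $G$, the bound $\mu\le2\zeta$ cannot be improved. Take $k$ disjoint directed $2$-cycles, and $k$ sources each having an edge to all $2k$ cycle vertices, with no loops. (For $k=1$ this is the reverse of the graph in the appendix of \cite{td}.) The sources form a $0$-forcing set, and one vertex from each cycle gives a $1$-forcing set. So $\zeta\le k$.

Each cycle is a $1$-fort and each source is a $0$-fort. In a $1$-sequence for a universal matrix with $m$ columns, let $j$ be the first index at which all cycles have been met. Suppose that $s_1,\dots,s_j$ include $e$ sources, so that $j\ge k+e$. The cycle of $s_j$ and the other $k-e$ sources form a $1$-fort avoiding $s_1,\dots,s_{j-1}$. Lemma \ref{count} gives $m\ge j+k-e\ge2k$.

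\section{Universal input matrices and trees}

We first show that $\zeta=M$ on trees, and then determine the worst-case order of $\mu-\zeta$ for given treewidth.

\begin{thm}[\cite{barioli,hogben}]\label{nullity}
If the loop directed graph $T$ is a tree, some matrix of $\mathcal Q(T)$ has nullity $Z(T)$.
\end{thm}

\begin{lem}\label{mult}
Every tree $T$ satisfies $M(T)=\zeta(T)$.
\end{lem}
\begin{proof}
By Corollary \ref{chain} and Theorem \ref{nullity}, it suffices to show that $M(T)\ge Z_1(T)$. Form $T'$ from $T_\times$ by joining each $j\in V_{loop}$, in both directions, to two new leaves with loops. A $1$-fort of $T$ together with its new leaves is a $0$-fort of $T'$. So a zero forcing set of $T'$ becomes a $1$-forcing set of $T$ when its new leaves are replaced by their neighbors. Thus some $A'\in\mathcal Q(T')$ has nullity $Z(T')\ge Z_1(T)$.

The block of $A'$ indexed by the new leaves is diagonal and invertible. Its Schur complement $C$ has the same nullity as $A'$, has the off-diagonal pattern of $T$, and has $c_{jj}\ne0$ for $j\notin V_{loop}$. Rescale the columns of $C$ so that $c_{jj}=-1$ exactly when $j\notin V_{loop}$. Then $C+I\in\mathcal Q(T)$, and its eigenvalue $1$ has geometric multiplicity at least $Z_1(T)$.
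\end{proof}

For the upper bound, we cut the graph into small pieces and let the two rules sweep through them in opposite directions. An input joining two pieces then serves rule 0 at one end and rule 1 at the other. The count is that of a two-machine flow shop, and the pieces are ordered as in the first step of Johnson's rule \cite{johnson}.

\begin{thm}\label{upper}
Let $G$ have treewidth at most $t$, and let $z=\min\{Z_0(G),Z_1(G)\}$. Then
$$\mu(G)\le\zeta(G)+\sqrt{12\gamma z},$$
where $\gamma=t+1$. If $G$ is a tree, one may take $\gamma=1$.
\end{thm}
\begin{proof}
For each $i$, fix a minimum $i$-forcing set $S_i$ and a chronological list of forces coloring $V$ from it. Let $S$ be one of $S_0,S_1$ with $|S|=z$, and put $q=\lfloor\sqrt{3\gamma z}\rfloor$.

There is a set $X$ with $|X|\le\gamma z/(q+1)$ such that each component of $G-X$ contains at most $q$ vertices of $S$. The argument is standard. Root a tree decomposition and take a lowest node whose subtree covers more than $q$ vertices of $S$. Add its bag to $X$, delete all the vertices covered by its subtree, and repeat while possible. Each round uses at most $t+1$ vertices and deletes at least $q+1$ vertices of $S$. In a tree, do the same with vertices in place of bags.

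Let $Y$ consist of $X$ and of the vertices forced by a vertex of $X$ in either list. A vertex forces at most once in each list, so $|Y|\le3|X|$. For every component $C$ of $G-X$ and each $i$,
\begin{equation}\label{local}
\text{if $Y\cup(S_i\cap C)$ is black, then rule $i$ colors $C$.}
\end{equation}
Indeed, if $x\to y$ is in the $i$th list and $y\in C\setminus Y$, then $x\in C$, so all out-neighbors of $x$ lie in $C\cup X$. These forces can therefore be replayed in their original order.

Number the components $C_1,C_2,\dots$, and put $\alpha_l=|S_0\cap C_l|$ and $\beta_l=|S_1\cap C_l|$. Choose the numbering so that those with $\beta_l\le\alpha_l$ come first. List $S_0\setminus X$ as $u_1,\dots,u_\alpha$ and $S_1\setminus X$ as $v_1,\dots,v_\beta$, in the order of the components. Let
$$\delta=\max_l\Bigl(\sum_{k\le l}\beta_k-\sum_{k<l}\alpha_k\Bigr),$$
with $\delta=0$ if $X=V$. Then $0\le\delta\le\beta\le\alpha+\delta$. Take one dedicated column for each vertex of $Y$. For $1\le j\le\alpha+\delta$, take also a column with support $\{u_{j-\delta},v_j\}$, omitting a vertex whose index is out of range. Every $u$ and every $v$ occurs in such a column.

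If $v_j\in C_l$, then $j-\delta\le\sum_{k<l}\alpha_k$. So the partner $u_{j-\delta}$, when it exists, lies in an earlier component. By (\ref{local}), rule 1 and the input rule color $Y$ and then the components in increasing order. Rule 0 and the input rule color $Y$ and then the components in decreasing order. The pattern is therefore forcing.

Finally, $\alpha+\delta$ is the maximum over $l$ of $\sum_{k\le l}\beta_k+\sum_{k\ge l}\alpha_k$. By the choice of the numbering, this sum is at most $\alpha+\beta_l$ if $\beta_l\le\alpha_l$, and at most $\beta+\alpha_l$ otherwise. In both cases it is at most $\zeta+\min\{\alpha_l,\beta_l\}\le\zeta+q$. Hence
$$\mu(G)\le\zeta+q+\frac{3\gamma z}{q+1}\le\zeta+2\sqrt{3\gamma z}.\qedhere$$
\end{proof}

The error term has the right order in both $\zeta$ and $t$.

\begin{thm}\label{lower}
For all integers $h,t\ge1$ there is a connected undamped directed graph $G$ of treewidth at most $t$ such that $\zeta(G)=h(2ht+1)$ and
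$$\mu(G)\ge\zeta(G)+ht\ge\zeta(G)+\sqrt{t\,\zeta(G)/3}.$$
For $t=1$, the graph $G$ is a tree.
\end{thm}
\begin{proof}
Put $k=2ht+1$. A \emph{cluster} consists of $t$ \emph{hubs} and $k$ \emph{arms}. An arm is a directed path with edges $(a,b)$ and $(b,c)$, together with leaves $a',b',c'$ joined in both directions to $a,b,c$ respectively. Its vertex $b$ is joined in both directions to every hub of the cluster. All but $t$ of the arms have one more vertex, a \emph{source} $u$, whose only edge is $(u,c)$. The \emph{head} of an arm is $\{a,a',b,b'\}$, and its \emph{tail} is the rest. The graph $G$ consists of $h$ clusters and a vertex $\rho$ receiving an edge from one hub of each cluster. A cluster is $K_{t,k}$ with pendant trees, so $G$ has treewidth at most $t$ and is a tree if $t=1$.

The $hk$ hubs and sources form a $0$-forcing set. The leaves $a',b',c'$ force $a,b,c$, these then force $a',b',c'$, and a hub forces $\rho$. The $hk$ vertices $a'$ form a $1$-forcing set. First $a'\to a\to b$ in each arm, then $\rho$, the hubs and the vertices $b'$ force themselves, then $b\to c\to c'$, and finally the sources force themselves. The sets $\{a,a'\}$ are disjoint $1$-forts. Thus $\zeta(G)=hk$.

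We need a supply of $1$-forts. A union $F$ of heads, tails and hubs of one cluster is a $1$-fort provided that
\begin{enumerate}[(i)]
\item $F$ contains two heads, or one head and all the hubs of the cluster; and
\item no vertex $b\notin F$ has $d_F(b)=1$.
\end{enumerate}
Indeed, every vertex of $F$ then has an out-neighbor in $F$. Outside $F$, only the hubs and the vertices $b$ of this cluster can have one, and neither kind has exactly one.

Let $s_1,\dots,s_p$ be a $1$-sequence for a universal matrix with $m$ columns. If $p\ge h(k+t)$, Lemma \ref{count} gives $m\ge hk+ht$. Otherwise some cluster $K^*$ contains at most $k+t-1$ terms. Every head contains a term, so at most $t-1$ terms lie in the hubs and tails of $K^*$. Let $j$ be the first index at which $k-1$ heads of $K^*$ have been met, and put $S=\{s_1,\dots,s_{j-1}\}$. For a cluster $K$, define
$$\phi(K)=|S\cap K|+\bigl(\text{number of tails of $K$ contained in $W_1(S)$}\bigr).$$

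We claim that $\phi(K)\ge k$ for every cluster. We may assume $|S\cap K|<k$. Let $f\ge1$ be the number of arms of $K$ missed by $S$. Since $|S\cap K|\ge k-f$, it is enough to show that these arms lie in $W_1(S)$. If $f\ge2$, their union satisfies (i) and (ii). If $f=1$, then $S$ contains no hub of $K$ and exactly one vertex of each other arm. Let $F$ be the union of the hubs, heads and tails of $K$ missed by $S$. It satisfies (i). If a vertex $b$ of $K$ is outside $F$, the tail of its arm is in $F$, so $d_F(b)=t+1$ and (ii) holds. This proves the claim.

We next claim that $\phi(K^*)\ge2k-2$. Suppose that $S$ meets $e$ tails of $K^*$. Then it contains at most $t-1-e$ hubs of $K^*$, and so misses at least $e+1$. It misses exactly two heads. Let $F$ again be the union of the missed hubs, heads and tails. Every vertex $b$ of $K^*$ has $d_F(b)\ge2$: it has a hub and its own vertex $c$ in $F$ if $e=0$, and two hubs if $e\ge1$. So $F$ is a $1$-fort, and $\phi(K^*)\ge(k-2+e)+(k-e)$.

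Each source is a $0$-fort, only $ht$ tails have no source, and $s_j$ is not a source. Since $j=|S|+1$, Lemma \ref{count} gives
$$m\ge1+\sum_K\phi(K)-ht\ge1+(hk+k-2)-ht=hk+ht.$$
The last inequality of the statement follows from $\zeta(G)\le3h^2t$.
\end{proof}

Together with Lemma \ref{mult} and Corollary \ref{chain}, these theorems answer the first half of Question 2.

\begin{cor}\label{trees}
Every tree $T$, whatever its loops and edge directions, satisfies
$$M(T)\le\mu(T)\le M(T)+\sqrt{12M(T)}.$$
If $T$ is self-damped, then $\mu(T)=M(T)$. There are undamped directed trees with $M(T)$ arbitrarily large and $\mu(T)\ge M(T)+\sqrt{M(T)/3}$.
\end{cor}

\section{NP-hardness}

For a family of undamped undirected graphs, we describe $\mu$ exactly by a one-player game. We then encode satisfiability in this game.

Let $H$ be a simple undirected graph with nonnegative integer vertex weights $w$, of total weight $w(H)$. Let $D(S)$ be the set colored from $S$ by the rule of the simple graph $H$. A \textbf{play} is a sequence $x_1,\dots,x_p$ whose terms form a zero forcing set of $H$. For an integer $\kappa\ge0$, it is \textbf{$\kappa$-feasible} if
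$$j\le\kappa+w\bigl(D(\{x_1,\dots,x_{j-1}\})\cup\{x_j\}\bigr)\qquad(1\le j\le p).$$
When all $x_j$ have weight zero, this has a simple meaning. The player starts with $\kappa$ tokens, must pay one token in advance for each chosen vertex, and receives $w(x)$ tokens when $x$ turns black.

Let $H^w$ be the undamped undirected graph obtained by attaching a set $L(x)$ of $w(x)+1$ new leaves to each vertex $x$.

\begin{lem}\label{game}
We have $Z_0(H^w)=w(H)$ and $Z_1(H^w)=Z(H)$. Moreover, $\mu(H^w)\le w(H)+\kappa$ if and only if there is a $\kappa$-feasible play.
\end{lem}
\begin{proof}
In each $L(x)$, call all leaves but one \emph{spare}. Any two leaves of $L(x)$ form a $0$-fort, so
\begin{equation}\label{leaves}
\tau(Y)\ge\sum_{x:\,L(x)\subseteq Y}w(x).
\end{equation}
Under rule 0, the new leaves force all vertices of $H$ from the empty set. Once the spare leaves are black, each $x$ forces its last leaf. Hence $Z_0(H^w)=w(H)$.

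Let $\pi$ fix each vertex $x$ of $H$ and map $L(x)$ to $x$. Under rule 1, a black leaf of $L(x)$ forces $x$, and the leaves of $L(x)$ force themselves once $x$ is black. So from a set $S$, rule 1 colors $\pi^{-1}(D(\pi(S)))$. The complement of this set is empty or a $1$-fort, so it equals $W_1(S)$. In particular, $Z_1(H^w)=Z(H)$.

Let $s_1,\dots,s_p$ be a $1$-sequence for a universal matrix with at most $w(H)+\kappa$ columns. The vertices $x_j=\pi(s_j)$ form a play. The set $W_1(\{s_1,\dots,s_{j-1}\})\setminus\{s_j\}$ contains $L(x)$ for every $x$ outside $D(\{x_1,\dots,x_{j-1}\})\cup\{x_j\}$. By Lemma \ref{count} and (\ref{leaves}), the play is $\kappa$-feasible.

Conversely, take a $\kappa$-feasible play. For each of its indices $j\le\kappa$, use a column with support $\{x_j\}$. For each $j>\kappa$ in turn, feasibility provides a spare leaf $z_j$, not used before, attached to a vertex of $D(\{x_1,\dots,x_{j-1}\})\cup\{x_j\}$. Use the support $\{z_j\}$ if $z_j\in L(x_j)$, and $\{z_j,x_j\}$ otherwise. Give each unused spare leaf a dedicated column. This makes at most $w(H)+\kappa$ columns. With the input rule, rule 1 colors $x_1,x_2,\dots$ in turn, and hence everything. Rule 0 colors the vertices of $H$, after which the input rule colors all spare leaves and rule 0 finishes. So the pattern is forcing.
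\end{proof}

As an example, let $H$ be the star $K_{1,k+1}$ with weight $k\ge1$ at its center $o$ and weight zero elsewhere. Then $M(H^w)=k$. Choosing $k$ leaves of $H$ is a $1$-feasible play, so $\mu(H^w)\le k+1$. Dedicated inputs, however, must occupy $k$ vertices of $L(o)$. They must also meet $k$ of the $k+1$ other branches at $o$, since any two of these form a $1$-fort. So $\sigma(H^w)=2k$, and the upper bound of Corollary \ref{trees} fails for dedicated inputs.

\begin{thm}\label{hard}
Given a tree $T$ and an integer $m$, deciding whether $\mu(T)\le m$ is NP-complete. This remains true when $T$ is undamped and undirected and $m=M(T)$.
\end{thm}
\begin{proof}
By Theorem \ref{two}, a forcing pattern is a certificate, so the problem is in NP. We reduce from satisfiability. Consider a formula with $\nu\ge2$ variables and clauses $C_1,\dots,C_q$, where $q\ge1$. For a literal $\ell$ and $1\le j\le q$, put
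$$\theta_j=\nu j+2,\qquad g_j(\ell)=\begin{cases}j+1&\text{if }\ell\in C_j,\\ j&\text{otherwise,}\end{cases}$$
and put $\theta_0=g_0(\ell)=0$.

For each variable $y$, take a path
$$v_0^y,\ v_1^y,\ \dots,\ v_q^y,\ o^y,\ v_q^{\bar y},\ \dots,\ v_1^{\bar y},\ v_0^{\bar y},$$
called a \emph{spine}. A \emph{cherry} is a path on three vertices. For $1\le j\le q$, join each $v_j^\ell$ to the centers of $\theta_j$ new cherries. Join all the vertices $o^y$ to the center of one common cherry. This gives a tree $H$; let $R$ be its number of cherries. Set
$$w(v_j^\ell)=\theta_{j-1}+g_j(\ell)-g_{j-1}(\ell)\quad(1\le j\le q),\qquad w(o^y)=2\theta_q-g_q(y)-g_q(\bar y),$$
and give all other vertices weight zero. Since $0\le g_j(\ell)-g_{j-1}(\ell)\le2\le\nu$ and $g_q(\ell)\le q+1$,
\begin{equation}\label{weights}
\theta_{j-1}\le w(v_j^\ell)\le\theta_j,\qquad w(o^y)\ge\theta_q.
\end{equation}
Each spine has weight $2(\theta_1+\dots+\theta_q)$, so $w(H)=R-1$.

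\medskip\noindent\emph{The minimum zero forcing sets of $H$.}
One end of each spine and one leaf of each cherry form a zero forcing set, of size $R+\nu$. Conversely, the forcing chains of a zero forcing set $S$ partition $H$ into $|S|$ paths, each starting in $S$. Deleting the $R$ centers increases the number of paths by at most $R$, and leaves $2R+\nu$ components. So $|S|\ge R+\nu$. If equality holds, every center is interior to its path, and after the deletion each component is a single one of the resulting paths. No center is adjacent to an end of a spine, so the chains are the spines and the cherries. The sets described above are therefore the only minimum ones.

Let $T=H^w$, which has polynomial size, and let $\kappa=\nu+1$. By Lemmas \ref{mult} and \ref{game}, $M(T)=R+\nu=w(H)+\kappa$. It remains to show that a $\kappa$-feasible play exists if and only if the formula is satisfiable. To \emph{pay} a cherry means to choose one of its leaves.

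\medskip\noindent\emph{From an assignment to a play.}
Given a satisfying assignment, first choose $v_0^\ell$ for each true literal $\ell$. This forces $v_1^\ell$. Suppose that each spine is black up to its vertex $v_j^\ell$, and that exactly the cherries at the earlier vertices have been paid. As $C_j$ is satisfied, the number of tokens is
$$1+\sum_{\ell\text{ true}}g_j(\ell)\ge\nu j+2=\theta_j.$$
On each spine in turn, pay the $\theta_j$ cherries at $v_j^\ell$. The next vertex of the spine is then forced, and by (\ref{weights}) it returns at least $\theta_j$ tokens. In this way all vertices $o^y$ turn black.

Now pay the common cherry, and then the remaining cherries in their order along the spines. The whole play has $\kappa+w(H)$ moves. So the number of tokens always equals the number of remaining moves minus the weight of the white vertices. By (\ref{weights}), each white vertex has weight at most the number of its own cherries, none of which has been paid. The next cherry to be paid is attached to black vertices only, and so is not among these. A token is therefore available for every move.

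\medskip\noindent\emph{From a play to an assignment.}
A $\kappa$-feasible play has at most $\kappa+w(H)=R+\nu$ moves. It thus chooses one end of each spine and one leaf of each cherry, all of weight zero. Declare $\ell$ true if $v_0^\ell$ is chosen.

A center never forces a spine vertex, since its unchosen leaf can be forced only by the center itself. So each spine is colored consecutively from its chosen end. For $\ell$ true, $v_j^\ell$ cannot force a center while the next spine vertex is white. Hence the coloring cannot pass $v_j^\ell$ before all the cherries at $v_j^\ell$ have been paid.

Suppose that $C_j$ is not satisfied. Consider the position just before the first move that completes the payment of the $\theta_j$ cherries at some $v_j^\ell$ with $\ell$ true. No spine is then black beyond its $j$th vertex. Define the account of a spine as one token, plus its black weight, minus the moves spent on it and on its own cherries. The player has at most one token more than the sum of the accounts.

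A white spine has account at most $1\le j$. A spine that is black up to $v_i^\ell$, with $1\le i\le j$, has account at most $g_i(\ell)\le g_j(\ell)=j$. These estimates do not count the cherries at $v_j^\ell$, and on one spine $\theta_j-1$ of these have been paid. So the player has at most $1+\nu j-(\theta_j-1)=0$ tokens and cannot move, a contradiction.
\end{proof}

The hardness is specific to the exact value of $\mu$.

\begin{cor}
For trees with arbitrary loops and edge directions, $M(T)$ and $\sigma(T)$ can be computed in polynomial time. For each fixed $\varepsilon>0$, a forcing pattern with at most $(1+\varepsilon)\mu(T)$ columns can be found in polynomial time.
\end{cor}
\begin{proof}
The property that $S$ meets every $i$-fort is expressible in monadic second-order logic. On directed graphs of bounded treewidth, a smallest vertex set with a fixed property of this kind can be found in polynomial time \cite{als}. This gives minimum $i$-forcing sets, then $M(T)$ by Lemma \ref{mult}, and $\sigma(T)$ by Theorem \ref{td}. If $M(T)\ge12/\varepsilon^2$, use the construction of Theorem \ref{upper}. Otherwise $\mu(T)\le2M(T)<24/\varepsilon^2$. By Theorem \ref{two}, an optimal pattern is then found among the polynomially many with this few columns and at most two nonzero entries in each.
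\end{proof}

\section{Related results}

Weber, Reissig and Svaricek \cite{weber} considered the least number of columns of an input \emph{pattern} giving strong structural controllability. They exhibited a system for which two columns suffice although three dedicated inputs are needed, and they computed the minimum on examples by exhaustive search. The closest general bounds that we know are due to Joseph, Moothedath and Lin. For the patterns considered here, their result reads as follows.

\begin{thm}[{\cite[Theorem 3]{joseph}}]
The least number of columns of a pattern all of whose realizations are universal for $G$ lies between $\zeta(G)$ and $\sigma(G)$.
\end{thm}

Their setting also allows entries that may be zero or nonzero, and in it they show by $3\times3$ examples that neither bound is always attained. Theorem \ref{two} identifies the quantity between the two bounds, and shows that it does not decrease when patterns are replaced by real matrices. The two bounds can differ by a factor of two on trees. Theorems \ref{upper} and \ref{lower} show that, for bounded treewidth, the lower one is asymptotically exact, and they give the worst-case order of the error.

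The tests of \cite{jia,mayeda,reissig,weber} take a pattern for $B$ and use its columns one at a time. Lemma \ref{pivot} takes a numerical $B$ and uses its whole column space. The link between forts and supports of null vectors, on which it rests, is known \cite{hicks}.

For dedicated inputs, NP-hardness on general graphs goes back to \cite{aazami,chapman}; see also \cite{td,yash}. Theorem \ref{hard} concerns trees, where the dedicated problem and both zero forcing numbers are easy. In our reduction the minimum zero forcing sets of $H$ are explicit, and the difficulty lies in choosing and ordering one so that inputs can be shared.

Finally, Monshizadeh, Zhang and Camlibel \cite{monsh} leave the diagonal of $A$ free, and show that dedicated inputs work exactly when they form a zero forcing set of $G_s$. Their family of matrices contains $\mathcal Q(G_\times)$. By Corollary \ref{chain}, no real input matrix with fewer than $Z(G_s)$ columns works in that setting either.

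\section{Conclusion}

The two zero forcing conditions of \cite{td} ask for two sets of initial vertices, and one input can serve a vertex of each. For every graph, this kind of sharing already achieves the least number of inputs that any real matrix can. On trees it brings that number within $O(\sqrt M)$ of the maximum multiplicity. This order is sharp for undamped directed trees, and the exact optimum is NP-hard to find for undamped undirected trees. We leave two problems open.

\begin{enumerate}[-]
\item The trees of Theorem \ref{lower} have one-way edges. How large can $\mu(T)-M(T)$ be for an \emph{undirected} tree?
\item Over all trees, the upper limit of $(\mu(T)-M(T))/\sqrt{M(T)}$ as $M(T)\to\infty$ lies between $1/\sqrt2$ and $\sqrt{12}$, by Theorems \ref{upper} and \ref{lower}. What is its value?
\end{enumerate}

\end{document}
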